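# Tensor Low-Rank Representation for Exact Recovery of Deterministic Data at Linear Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tensor low-rank representation (TLRR) uses a dictionary to separate a tensor of low tubal rank from sparse gross errors. Its recovery guarantee, like those for robust PCA, keeps the rank a logarithmic factor below the dimension. This article gives deterministic conditions under which that factor disappears. Recovery is governed by an orthogonal projector on the space of tensors with $N$ entries. Earlier analyses need its diagonal entries to be $O(1/\log N)$. We prove that only its off-diagonal entries need to be this small, and that this order is sharp. For any $\rho<1/2$, a diagonal below a constant depending on $\rho$ allows a fraction $\rho$ of randomly located errors with adversarial values. A diagonal merely bounded away from one still allows a constant fraction. We also assume that some subgradient is flat, and show that the original TLRR theorem, which omits such a condition, is false as printed. Applications include explicit matrices of rank $n/3$ and random tensors of tubal rank up to any fixed fraction of the maximum, even with two samples.

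**Index Terms**—Tensor low-rank representation, exact recovery, robust PCA, cross-leverage, Gaussian concentration

## 1 Introduction

We consider the recovery of a 3-way tensor $\mathcal L_0\in\mathbb R^{n_1\times n_2\times n_3}$, whose lateral slices are data samples, from the observation

$$\mathcal X=\mathcal L_0+\mathcal E_0. \tag{1}$$

The error $\mathcal E_0$ vanishes outside an unknown random set $\Omega$ and may be arbitrarily large on it. Given a dictionary $\mathcal A\in\mathbb R^{n_1\times n_4\times n_3}$ that spans the samples, Zhou, Lu, Feng, Lin and Yan [1] proposed the TLRR program

$$\min_{\mathcal Z,\mathcal E}\ \|\mathcal Z\|_*+\lambda\|\mathcal E\|_1,\quad\text{s.t. }\ \mathcal X=\mathcal A*\mathcal Z+\mathcal E. \tag{2}$$

Put $n=\max(n_1,n_2)$, $m=\min(n_1,n_2)$ and $N=n_1n_2n_3$. Their main theorem [1, Theorem 3] asserts exact recovery with $\lambda=1/\sqrt{nn_3}$ when the Fourier slices of $\mathcal A$ have equal ranks and

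$$\operatorname{rank}_t(\mathcal L_0)\le\frac{\rho_r\,m}{\mu^{\mathcal A}\log(nn_3)},\qquad|\Omega|\le\rho_sN. \tag{3}$$

Here $\mu^{\mathcal A}$ is an incoherence parameter and $\rho_r,\rho_s$ are small constants.

The logarithm in (3) comes from a union bound over the entries of a dual certificate. The variance of each entry is a *leverage*, that is, a diagonal entry of the projector onto the tangent space. At linear rank the leverages are constants, and a constant fraction of the entries of the usual certificate are too large. We show that these entries can be repaired whenever the *cross-leverages*, the off-diagonal entries of the projector, are $O(1/\log N)$. No cross-leverage exceeds the largest leverage, and in typical examples they are smaller by a power of the dimension.

The contributions are as follows.

1. We prove exact recovery by the unchanged program (2) for $\operatorname{rank}_t(\mathcal L_0)\le c(1-2\rho)^2m/\mu^{\mathcal A}$, with no logarithm, under a cross-leverage condition and a flatness condition. The data and dictionary are deterministic, the error rate is any $\rho<1/2$, and the error values are adversarial.
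2. The same theorem allows leverages arbitrarily close to one, at a smaller constant error rate.
3. The cross-leverage condition follows from (3), and we show that it is sharp up to a constant. We also show that a flatness condition cannot be omitted, which corrects [1, Theorem 3].
4. We verify all the conditions at linear rank for explicit dictionaries, explicit data and random tensors.

## 2 Related Work

Robust PCA [2] and its tensor version [3] require the rank to be a factor $\log^2$ below the dimension, under conditions that include joint incoherence. Liu and Li [4] studied (2) for matrices with a dictionary of rank $O(m/\log n)$, and suggested that this order is probably the best that theory can reach. TLRR [1] carries their approach to tensors. Later work treats other transforms, missing entries and outlying samples [5], [6].

For matrix completion, the order $\mu rn\log n$ was recently attained under standard incoherence [7], [8], where one logarithm is unavoidable. Candès and Tao [9] introduced strong incoherence, which also controls off-diagonal entries, but their bounds retain logarithms. Chen [10] gave evidence, based on planted clique, that efficient robust PCA cannot dispense with joint incoherence. To our knowledge, no published guarantee for (2) covers deterministic data of linear rank with a constant fraction of errors.

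The same barrier appears in sparse recovery. Gaussian codes correct a constant fraction of errors at constant rate [11]. For deterministic incoherent systems and random supports, the guarantees of Candès and Romberg [12] and Candès and Plan [13] lose a logarithm in the sparsity. The coherence hypothesis of [13] is of order $1/\log N$, like ours. The random paving theorem of Bourgain and Tzafriri (see [14]) reaches constant density, but controls only Euclidean norms. Gaussian-like behavior of deterministic matrices was observed numerically in [15], and proved for the asymptotic error of strongly convex estimators in [16].

Our proof borrows several ideas. Repeated truncation and projection is the algorithm of Lyubarskii and Vershynin [17], and a related iteration appears in [11]. Both rely on an uncertainty principle for all sets of proportional size, which our hypotheses do not provide. The new step is to control this iteration through its Jacobian, using the Maurey–Pisier inequality. The reduction from absolute values to random signs follows Talagrand [18]. The comparison of Haar and Gaussian matrices by polar decomposition goes back to Marcus and Pisier (see [19]).

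## 3 Notations and Preliminaries

### 3.1 Notations

We assume $N\ge3$ and write $\ell=\log N$. The letters $c,C$ denote positive absolute constants unless stated otherwise, and $\circ$ is the entrywise product.

For a real tensor $\mathcal B$, let $\bar B^{(t)}$, $0\le t<n_3$, be the frontal slices of its discrete Fourier transform along the third mode. The t-product $*$, the transpose $\mathcal B^*$ and the pseudo-inverse $\mathcal B^\dagger$ act on these slices as the corresponding matrix operations [1], [20]. The tubal rank is $\max_t\operatorname{rank}\bar B^{(t)}$. The norms

$$\|\mathcal B\|=\max_t\|\bar B^{(t)}\|,\qquad\|\mathcal B\|_*=\frac1{n_3}\sum_t\|\bar B^{(t)}\|_*$$

are dual to each other. The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise.

A *projector tensor* is one whose Fourier slices are orthogonal projectors. The *polar factor* of $\mathcal B$ is obtained by replacing every nonzero singular value of every Fourier slice by one. We write $\mathcal H_\Omega$ for $\mathcal H$ with the entries outside $\Omega$ set to zero.

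The set $\Omega$ is *random of rate $\rho$* if it contains each entry independently with probability $\rho$, or if it is uniform among the sets of a given size at most $\rho N$. Throughout, $0<\rho<1/2$ and $\epsilon=1-2\rho$.

### 3.2 Preliminaries

We use the following known results. Here $g,g'$ are independent standard Gaussian vectors, $q\ge2$, and $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$.

**Lemma 1.**

(a) *(Maurey–Pisier [21, Theorem 2.2].) If $f$ is a Lipschitz vector-valued map with Jacobian $J$ and $\Phi$ is convex, then $\mathbb E\Phi(f(g)-\mathbb Ef(g))\le\mathbb E\Phi(\frac\pi2J(g)g')$. In particular, a real $L$-Lipschitz function satisfies $\|f(g)-\mathbb Ef(g)\|_{L^q}\le CL\sqrt q$.*

(b) *([22, Theorem 3.1].) If an $n_1\times n_2$ matrix $X$ has independent entries $N(0,b_{ij}^2)$, then*

$$\mathbb E\|X\|\le C\Big(\max_i\|b_{i\cdot}\|_2+\max_j\|b_{\cdot j}\|_2+\max_{i,j}|b_{ij}|\sqrt{\log n}\Big).$$

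(c) *(Contraction [23, Theorem 4.12].) For independent uniform signs $\xi_a$ and a bounded set $B\subset\mathbb R^N$,*

$$\Big\|\sup_{x\in B}\Big|\sum_a\xi_a|x_a|\Big|\Big\|_{L^q}\le2\Big\|\sup_{x\in B}\Big|\sum_a\xi_ax_a\Big|\Big\|_{L^q}.$$

(d) *([24, Theorem 5.17].) A function of a Haar matrix in $SO(d)$ or $U(d)$ that is 1-Lipschitz for the Frobenius norm is sub-Gaussian about its mean, with variance proxy $C/d$.*

## 4 TLRR for Exact Data Recovery

### 4.1 Incoherence Conditions

Let $\Pi_{\mathcal A}=\mathcal A*\mathcal A^\dagger$, and assume $\Pi_{\mathcal A}*\mathcal L_0=\mathcal L_0\ne0$. Choose projector tensors $\Pi_1,\Pi_2$ with

$$\Pi_1*\mathcal L_0=\mathcal L_0=\mathcal L_0*\Pi_2,\qquad\Pi_{\mathcal A}*\Pi_1=\Pi_1.$$

The *minimal choice* is $\Pi_1=\mathcal L_0*\mathcal L_0^\dagger$ and $\Pi_2=\mathcal L_0^\dagger*\mathcal L_0$. The map

$$\mathsf P(\mathcal H)=\Pi_1*\mathcal H+(\Pi_{\mathcal A}-\Pi_1)*\mathcal H*\Pi_2 \tag{4}$$

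is an orthogonal projector. View it as an $N\times N$ matrix indexed by entries $a,b$, and define

$$\eta=\max_a\mathsf P_{aa},\qquad\kappa=\max_{a\ne b}|\mathsf P_{ab}|,\qquad\theta=1-\eta,\qquad\nu=\max_a\mathsf P_{aa}(1-\mathsf P_{aa}).$$

Thus $\eta$ is the largest leverage, $\kappa$ is the largest cross-leverage, and $\nu\le\eta$.

To compare with [1], let $r$ be the tubal rank of $\mathcal L_0$. Let $\mathcal U_0,\mathcal V_0$ and $\mathcal U_{\mathcal A}$ be the factors in the skinny t-SVDs of $\mathcal L_0$ and $\mathcal A$, and let $\mathfrak e_i$ be the lateral slices of the identity tensor $\mathcal I$. The parameter in (3) is

$$\mu^{\mathcal A}=\frac{n_3}r\max\Big\{n_1\max_i\|\mathcal U_0^**\mathfrak e_i\|_F^2,\ \ n_2\max_j\|\mathcal V_0^**\mathfrak e_j\|_F^2\cdot\max_i\|\mathcal U_{\mathcal A}^**\mathfrak e_i\|_F^2\Big\}.$$

For a projector tensor $\Pi$, let $\operatorname{off}(\Pi)$ be the largest Euclidean norm of a tube after the entries $\Pi(i,i,1)$ have been set to zero.

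**Lemma 2.** *For the minimal choice, $\kappa\le\eta\le2\mu^{\mathcal A}r/m$. For every choice, $\kappa\le\operatorname{off}(\Pi_1)+\operatorname{off}(\Pi_{\mathcal A})+2\operatorname{off}(\Pi_2)$.*

For example, take a matrix that is strongly incoherent with parameter $\mu$ in the sense of [9], and $\mathcal A=\mathcal I$. Then $\kappa\le3\mu/\sqrt m$ at every rank.

One more quantity is needed. Put $\mathcal Z_0=\mathcal A^\dagger*\mathcal L_0$, let $\mathcal Q$ be its polar factor, and set

$$\mathsf N(\mathcal W)=(\mathcal I-\mathcal Q*\mathcal Q^*)*\mathcal W*(\mathcal I-\mathcal Q^**\mathcal Q).$$

The *flatness parameter* is

$$\zeta=\min\big\{\|\mathcal Y\|_\infty:\ \mathcal A^**\mathcal Y=\mathcal Q+\mathsf N(\mathcal W),\ \|\mathcal W\|\le\tfrac12\big\}. \tag{5}$$

Taking $\mathcal W=0$ gives $\zeta\le\|(\mathcal A^\dagger)^**\mathcal Q\|_\infty$. For $\mathcal A=\mathcal I$, this upper bound is the usual joint incoherence quantity.

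### 4.2 Exact Recovery Guarantee

Rescaling $\mathcal A$ is equivalent to rescaling $\lambda$, so we normalize $\|\mathcal A\|\le1$.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\Omega$ be random of rate $\rho$. Suppose that $\theta>0$ and*

$$\nu\,\rho\log(1/\rho)\le c_0\epsilon^2\theta^2,\qquad\kappa\log N\le c_0\epsilon^2\theta^8. \tag{6}$$

*Put*

$$K=\frac{C_0\sqrt{n_3}}\theta\Big(\sqrt{\rho n}+\frac{\log N}{\epsilon\theta^3}\Big).$$

*Then, with probability at least $1-N^{-10}$, the pair $(\mathcal A^\dagger*\mathcal L_0,\mathcal E_0)$ is the unique solution of (2), simultaneously for all $\mathcal E_0$ supported in $\Omega$ and all $\lambda$ with*

$$8\zeta/\epsilon<\lambda\le1/(2K). \tag{7}$$

*If $\Pi_1=\Pi_{\mathcal A}$, the upper bound in (7) is not needed.*

The first condition in (6) contains no dimension. For every $\eta<1$ it holds at some constant error rate. For every $\rho<1/2$ it holds at some constant leverage. Lemma 2 turns the second statement into a rank bound.

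**Corollary 1.** *For the minimal choice, suppose that $n\ge\epsilon^{-2}\log^2N$ and*

$$\operatorname{rank}_t(\mathcal L_0)\le\frac{c\,\epsilon^2m}{\mu^{\mathcal A}},\qquad\kappa\le\frac{c\,\epsilon^2}{\log N}.$$

*Then the conclusion of Theorem 1 holds for $8\zeta/\epsilon<\lambda\le c/\sqrt{nn_3}$.*

Indeed, these assumptions give $\nu\le2c\epsilon^2$, $\theta\ge1/2$ and $K\le C\sqrt{nn_3}$.

Theorem 1 rests on an inequality that holds for general projectors.

**Theorem 2.** *Let $\mathsf P\ne0$ be any orthogonal projector on $\mathbb R^{n_1\times n_2\times n_3}$ that satisfies $\theta>0$ and (6), and let $\Omega$ be random of rate $\rho$. With probability at least $1-N^{-10}$, every tensor $\mathcal H$ obeys*

$$\|\mathcal H_{\Omega^c}\|_1-\|\mathcal H_\Omega\|_1\ge\frac\epsilon8\|\mathcal H\|_1-K\|\mathcal H-\mathsf P\mathcal H\|_*. \tag{8}$$

The proofs are in the supplementary material below. The idea is to cut off the large entries of a Gaussian certificate, project the excess, and repeat. Every iterate is an odd 1-Lipschitz function of the Gaussian input. Its fluctuations depend on the set of entries just cut, and small cross-leverages make the weighted size of this set concentrate. The entries therefore shrink geometrically in $L^4$. A union bound over them is taken only at the last step.

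### 4.3 Comparison With the Earlier Guarantee

Suppose that (3) holds with small $\rho_r$ and $\rho=\rho_s$. Lemma 2 gives $\kappa\le\eta\le4\rho_r/\ell$, so (6) holds. Also $\mu^{\mathcal A}\ge n_3$, because $\|\mathcal U_0\|_F^2=r$. Hence (3) forces $n$ to be large and at least $n_3$, and $\lambda=1/\sqrt{nn_3}$ satisfies the upper bound in (7).

Theorem 1 thus covers the whole range (3), with the same $\lambda$ and without the equal-rank assumption. It adds the normalization of $\mathcal A$ and the lower bound on $\lambda$. A normalization is unavoidable once $\lambda$ is fixed. A lower bound is unavoidable too.

**Proposition 1.** *For any $\rho_r>0$, there is a matrix $\mathcal L_0$ satisfying the rank condition in (3) with $\mathcal A=\mathcal I$, such that (2) with $\lambda=1/\sqrt{nn_3}$ fails for every $\mathcal E_0$.*

Our lower bound is close to necessary. If $(\mathcal Z_0,\mathcal E_0)$ solves (2), the optimality conditions give a $\mathcal Y$ as in (5) with $\|\mathcal Y\|_\infty\le\lambda$ and $\|\mathcal W\|\le1$. Condition (7) asks for the same thing with margins $\epsilon/8$ and $1/2$.

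The remaining logarithm in (6) cannot be removed.

**Proposition 2.** *Fix $\rho\in[1/4,1/2)$ and corrupt entries independently. There are instances with $N\to\infty$ and $\kappa\log N\to4\epsilon^2$ that satisfy all other hypotheses of Theorem 1, with (7) nonempty, and have the following property. With probability tending to one, some $\mathcal E_0$ supported in $\Omega$ is not recovered by (2) for any $\lambda>0$.*

## 5 Applications at Linear Rank

### 5.1 Application to Deterministic Dictionaries

Take $\Pi_1=\Pi_{\mathcal A}$. Then $\eta$ is the largest entry $\Pi_{\mathcal A}(i,i,1)$, $\kappa$ is the largest modulus of its other entries, and $\zeta\le\|\mathcal A^\dagger\|$. The event (8) does not depend on the data, which gives the following.

**Corollary 2.** *If the projector $\mathcal H\mapsto\Pi_{\mathcal A}*\mathcal H$ satisfies the hypotheses of Theorem 2, then with probability at least $1-N^{-10}$, program (2) with any $\lambda>8\|\mathcal A^\dagger\|/\epsilon$ recovers every $\mathcal L_0$ spanned by $\mathcal A$ from every error supported in $\Omega$.*

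For example, let $H$ be a $d\times d$ orthogonal Hadamard matrix and $A=2^{-1/2}[I;H]$. The rank is half the ambient dimension, with $\eta=1/2$ and $\kappa=1/(2\sqrt d)$. For $n_2=n_3=1$, inequality (8) on the range of $A$ is the null space property of $[H,-I]$. So for large $d$, with high probability, basis pursuit in the union of the standard and Hadamard bases recovers all vectors on a random support of size $cd$. The guarantee of [13] has order $d/\log d$ here.

### 5.2 Application to Deterministic Data

Let $H=\frac12\mathbf 1\mathbf 1^T-I_4$ and $D=\operatorname{diag}(-1,1,1,1)$. The orthogonal matrices $H$, $HD$ and $HDH$ all have entries $\pm1/2$. For $r=4^k$ and $n=3r$, put

$$U=3^{-1/2}\,[\,I;\ H^{\otimes k};\ (HD)^{\otimes k}\,]\in\mathbb R^{n\times r}.$$

The projector $\Pi=UU^T$ has diagonal $1/3$, and its other entries have modulus at most $1/(3\sqrt r)$.

Let $L_0$ be any positive semidefinite matrix with the same range as $U$, and take $A=I$. Then $\eta=5/9$ and $\kappa\le1/\sqrt r$. The matrix $Y=\Pi-\frac12(I-\Pi)$ is feasible in (5) and has zero diagonal, so $\zeta\le1/(2\sqrt r)$. For large $k$, robust PCA with $\lambda=9/\sqrt r$ therefore recovers all these matrices of rank $n/3$ at a constant error rate.

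### 5.3 Application to Random Tensors

Let $\mathcal L_0=\mathcal U*\mathcal S*\mathcal V^*$, where $\mathcal U,\mathcal V$ are the first $r$ lateral slices of independent Haar orthogonal tensors. The Fourier slices of $\mathcal S$ are arbitrary positive diagonal matrices. Let $\Omega$ be random of rate $\rho$ and independent of $\mathcal U,\mathcal V$.

**Theorem 3.** *For every $\alpha\in(0,1)$ there is a $\rho>0$, and for every $\rho<1/2$ there is an $\alpha>0$, such that the following holds with constants $\lambda_1,C'$ depending only on $(\alpha,\rho)$. If*

$$1\le r\le\alpha m,\qquad n\ge C'\log^2N,\qquad mn_3\ge C'\log^3N,$$

*then with probability at least $1-2N^{-10}$, program (2) with $\mathcal A=\mathcal I$ and $\lambda=\lambda_1/\sqrt{nn_3}$ recovers $\mathcal L_0$ from every error supported in $\Omega$.*

The number of samples may stay bounded. The theorem covers $n\times2\times n$ tensors of tubal rank one. It also covers $n\times3\times n$ tensors of tubal rank two, the shape used for color images in [1]. Condition (3) is vacuous for these shapes.

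## 6 Conclusion

The logarithm in the TLRR guarantee is needed only on the cross-leverages. Once they are $O(1/\log N)$ and a flat subgradient exists, the program corrects a constant fraction of errors at linear rank. We have not optimized the constants or the power of $\theta$ in (6). The projector $\mathsf P$ must be independent of $\Omega$, so dictionaries learned from the corrupted data are not covered in general.

## Supplementary Material

In Sections A–C, tensors are treated as vectors in $\mathbb R^N$, and $\|\cdot\|$ remains the tensor spectral norm. Put $p=20\ell$. The $L^p$ norm of a maximum of at most $2N$ variables is at most twice the largest of their $L^p$ norms.

Define

$$\mathsf M=\mathsf P-\operatorname{diag}\mathsf P,\qquad\Lambda=\mathsf I-\operatorname{diag}\mathsf P.$$

Then $\Lambda\succeq\theta\mathsf I$ and $-\mathsf I\preceq\mathsf M\preceq\mathsf I$. The entries of $\mathsf M$ have modulus at most $\kappa$. Since $\mathsf P^2=\mathsf P$, its rows have Euclidean norm at most $\sqrt\nu$. From $\mathsf I-\mathsf P=\Lambda-\mathsf M$ we get

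$$x=(\mathsf I-\mathsf P)\Lambda^{-1}x+\mathsf M\Lambda^{-1}x\qquad\text{for all }x. \tag{9}$$

### A. One Thresholding Step

Suppose $\|w\|_\infty\le1$ and every horizontal and lateral slice of $w$ has Frobenius norm at most $B$. Then

$$\big\|\,\|w\circ g\|\,\big\|_{L^p}\le C\big(B+\sqrt{n_3\ell}\big). \tag{10}$$

Indeed, the real part and the imaginary part of a Fourier slice of $w\circ g$ each have independent Gaussian entries, with variances at most $\|w(i,j,:)\|_F^2\le n_3$. Lemma 1(b) bounds the mean of their spectral norms, and Lemma 1(a) bounds the deviation by $C\sqrt{n_3p}$. Take the maximum over the $2n_3$ matrices.

Let $\operatorname{soft}_\tau(u)=\operatorname{sgn}(u)(|u|-\tau)_+$, applied entrywise.

**Lemma 3.** *Let $z=z(g)$ be an odd map from $\mathbb R^N$ to $\mathbb R^N$ that is 1-Lipschitz for the Euclidean norm. Suppose $\Pr(|z_a|>\tau/2)\le\gamma^2$ for all $a$, and put $x=\operatorname{soft}_\tau(z)$. There is an absolute $C_1\ge1$ such that, for every fixed $w$ and $q\ge2$,*

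$$\|\langle w,x\rangle\|_{L^q}\le C_1\big(\sqrt q\,\gamma\|w\|_F+q\|w\|_\infty/\tau\big). \tag{11}$$

*If $\|w\|_\infty\le1$, then also*

$$\big\|\,\|w\circ x\|\,\big\|_{L^p}\le C_1\sqrt{n_3}\,\big(\gamma\sqrt n+\sqrt\ell\,(1+1/\tau)\big). \tag{12}$$

*Proof.* Let $\chi_a=\mathbf 1\{|z_a|>\tau\}$, and let $J$ be the Jacobian of $z$. Almost everywhere, the Jacobian of $x$ is $\operatorname{diag}(\chi)J$, and $JJ^T\preceq\mathsf I$. Since $x$ is odd, $\mathbb Ex=0$. For any seminorm $\Psi$, Lemma 1(a) gives

$$\|\Psi(x)\|_{L^q}\le\tfrac\pi2\|\Psi(\chi\circ Jg')\|_{L^q}\le\tfrac\pi2\|\Psi(\chi\circ g')\|_{L^q}. \tag{13}$$

The second step is Jensen's inequality. For fixed $g$, the vector $g'$ has the law of $Jg'$ plus an independent centered Gaussian vector.

Next let $\varphi(u)=\min\{1,(2|u|/\tau-1)_+\}$, so that $\chi\le\varphi(z)$ entrywise. The function $g\mapsto\|w\circ\varphi(z)\|_F$ has mean at most $\gamma\|w\|_F$ and is $(2\|w\|_\infty/\tau)$-Lipschitz. Hence

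$$\big\|\,\|w\circ\chi\|_F\big\|_{L^q}\le\gamma\|w\|_F+C\sqrt q\,\|w\|_\infty/\tau. \tag{14}$$

For (11), take $\Psi=|\langle w,\cdot\rangle|$ in (13). Given $g$, the variable $\langle w,\chi\circ g'\rangle$ is Gaussian with standard deviation $\|w\circ\chi\|_F$, so (14) applies.

For (12), take $\Psi=\|w\circ\cdot\|$ and apply (10) to $w\circ\chi$ for fixed $g$. By (14) with the indicator of a slice as weight, the largest Frobenius norm of a horizontal or lateral slice of $\chi$ has $L^p$ norm at most $C(\gamma\sqrt{nn_3}+\sqrt\ell/\tau)$. ∎

### B. Flattening a Gaussian Tensor

**Lemma 4.** *There are absolute constants $c_1>0$ and $C_2\ge1$ with the following property. Let $z$ be a centered Gaussian tensor with covariance at most $\mathsf I$ and entry variances at most $s^2$. Let $\theta,\delta>0$ and $h,\omega\in(0,1]$ satisfy*

$$h\sqrt\nu\le\delta,\qquad\kappa\ell\le c_1\theta^5h\delta^2,\qquad s^2\log\frac e{\omega\theta h}\le c_1\delta^2. \tag{15}$$

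*Then $z=F+(\mathsf I-\mathsf P)R$, where $F$ and $R$ are functions of $z$ with*

$$\big\|\,\|F\|_\infty\big\|_{L^p}\le C_2\delta,\qquad\big\|\,\|R\|\,\big\|_{L^p}\le C_2\sqrt{n_3}\Big(\omega\sqrt n+\frac{\ell(1+1/\delta)}{\theta^2}\Big).$$

*Proof.* Put $y_t=\omega(1-\theta/2)^t$, and let $T$ be the first $t\ge0$ with $y_t\le\ell^{-1/2}$. With $c_*=1/(32C_1)$, set

$$\sigma_t=c_*\theta^3h\delta y_t,\qquad\tau_t=\theta\delta\sqrt{y_t}\quad(t<T),\qquad\tau_T=\delta.$$

Define

$$z_0=\operatorname{soft}_\delta(z),\qquad x_t=\operatorname{soft}_{\tau_t}(z_t),\qquad z_{t+1}=\mathsf Px_t.$$

Write $z=\Sigma^{1/2}g$, where $\Sigma$ is the covariance. Then every $z_t$ is an odd 1-Lipschitz function of $g$.

*Step 1: the entries shrink.* We show by induction that $\|(z_t)_a\|_{L^4}\le\sigma_t$ for all $a$ and $t\le T$. For $t=0$, the Cauchy–Schwarz inequality and the last condition in (15) give, for small $c_1$,

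$$\|(z_0)_a\|_{L^4}\le\|z_a\|_{L^8}\Pr(|z_a|>\delta)^{1/8}\le2s\,e^{-\delta^2/(16s^2)}\le2\delta\Big(\frac{\omega\theta h}e\Big)^{1/(16c_1)}\le\sigma_0.$$

Assume the bound for some $t<T$. By Markov's inequality, Lemma 3 applies to $z_t$ with

$$\gamma_t=4\sigma_t^2/\tau_t^2=4c_*^2\theta^4h^2y_t.$$

We have $(z_{t+1})_a=\mathsf P_{aa}(x_t)_a+(\mathsf Mx_t)_a$. Inequality (11) with $q=4$ yields

$$\|(z_{t+1})_a\|_{L^4}\le(1-\theta)\sigma_t+2C_1\gamma_t\sqrt\nu+4C_1\kappa/\tau_t.$$

Since $h\sqrt\nu\le\delta$, the second term is at most $8C_1c_*\theta\sigma_t=\theta\sigma_t/4$. The third term is also at most $\theta\sigma_t/4$, by (15) and

$$\theta\sigma_t\tau_t=c_*\theta^5h\delta^2y_t^{3/2}\ge c_*\theta^5h\delta^2/\ell.$$

The total is at most $(1-\theta/2)\sigma_t=\sigma_{t+1}$.

*Step 2: the decomposition.* For $t<T$ we have $z_t=(z_t-x_t)+(\mathsf I-\mathsf P)x_t+z_{t+1}$. Sum these identities and apply (9) to $x_T$. This gives $z=F+(\mathsf I-\mathsf P)R$ with

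$$F=(z-z_0)+\sum_{t\le T}(z_t-x_t)+\mathsf M\Lambda^{-1}x_T,\qquad R=\sum_{t<T}x_t+\Lambda^{-1}x_T.$$

Summing geometric series, with $\sqrt{1-\theta/2}\le1-\theta/4$, gives

$$\sum_{t<T}\tau_t\le4\delta,\qquad\sum_{t<T}\gamma_t\le\omega,\qquad\sum_{t<T}\Big(1+\frac1{\tau_t}\Big)\le\frac{4\ell^{1/4}(1+1/\delta)}{\theta^2}. \tag{16}$$

*Step 3: the norms.* By (16), the terms of $F$ other than the last have total sup norm at most $6\delta$. Lemma 3 applies to $z_T$ with $\gamma_T=4\sigma_T^2/\delta^2\le\theta hy_T$. So (11) with $q=p$ gives

$$\|(\mathsf M\Lambda^{-1}x_T)_a\|_{L^p}\le C_1\Big(\sqrt p\,y_T\,h\sqrt\nu+\frac{p\kappa}{\theta\delta}\Big)\le C\delta.$$

Taking the maximum over $a$ bounds $F$.

For $R$, apply (12) to each $x_t$ with $t<T$ and sum using (16). For the last term, apply (12) with weights $w_a=\theta/\Lambda_{aa}$ and divide by $\theta$, noting that $\gamma_T/\theta\le\omega$. ∎

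### C. Proof of Theorem 2

We have $\eta\ge1/N$, since $\operatorname{tr}\mathsf P\ge1$, and $\eta\theta\le\nu\le1/4$. For small $c_0$, the first condition in (6) implies

$$\sqrt\nu\le\epsilon,\qquad\epsilon\ge1/(2\sqrt N),\qquad\theta\ge\rho. \tag{17}$$

The first two are immediate if $\rho\le1/4$, and otherwise follow from $\theta/N\le\nu\le3c_0\epsilon^2\theta^2$. The third is immediate if $\theta\ge1/2$, and otherwise follows from $\nu\ge\theta/2$.

We first treat independent corruptions.

*Step 1: a larger random set.* Let $S$ contain each entry independently with probability $2\rho$, and let $\xi_a$ be independent uniform signs. Then $\Omega=\{a\in S:\xi_a=1\}$ has the required law. Call $S$ *typical* if every horizontal and lateral slice contains at most $4\rho nn_3+30\ell$ of its elements, and

$$\sum_{b\in S}\mathsf M_{ab}^2\le s^2:=4\rho\nu+30\kappa^2\ell\qquad\text{for all }a.$$

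A sum $X$ of independent $[0,1]$-valued variables satisfies $\Pr(X>2\mathbb EX+u)\le e^{-u}$. Hence $S$ is typical with probability at least $1-N^{-20}$.

*Step 2: a Gaussian certificate.* Fix a typical $S$. The tensor $z=\theta\mathsf M\Lambda^{-1}g_S$ has covariance at most $\mathsf I$ and entry variances at most $s^2$. Put

$$c_2=\frac1{128C_2},\qquad\delta=c_2\epsilon\theta,\qquad h=c_2\theta,\qquad\omega=\sqrt{\max(\rho,1/N)}.$$

The first two conditions in (15) follow from (17) and (6). The logarithm in the third is at most $C\log(1/\rho)$, because $\theta\ge\rho$. It is also at most $C\ell/\theta$, because $\omega\ge N^{-1/2}$. Therefore

$$s^2\log\frac e{\omega\theta h}\le C\big(\nu\rho\log(1/\rho)+\kappa^2\ell^2/\theta\big)\le Cc_0\epsilon^2\theta^2,$$

and (15) holds for small $c_0$.

Lemma 4 and (9) now give $g_S=F'+(\mathsf I-\mathsf P)R'$, where $F'=F/\theta$ and $R'=\Lambda^{-1}g_S+R/\theta$. Bound $\Lambda^{-1}g_S$ by (10), and use $\omega\sqrt n\le\sqrt{\rho n}+1$. For large $C_0$ we obtain

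$$\big\|\,\|F'\|_\infty\big\|_{L^p}\le\epsilon/128,\qquad\big\|\,\|R'\|\,\big\|_{L^p}\le K/32.$$

Define the norm

$$\Psi(\mathcal H)=\frac\epsilon8\|\mathcal H\|_1+\frac K2\|\mathcal H-\mathsf P\mathcal H\|_*.$$

By duality, $\sup_{\Psi(\mathcal H)\le1}|\langle g_S,\mathcal H\rangle|\le8\|F'\|_\infty/\epsilon+2\|R'\|/K$. The $L^p$ norm of the right side is at most $1/8$.

*Step 3: absolute values.* We may take $g_a=\xi_a|g_a|$, with $\mathbb E|g_a|=\sqrt{2/\pi}$. Jensen's inequality and Lemma 1(c) give

$$\Big\|\sup_{\Psi(\mathcal H)\le1}\Big|\sum_{a\in S}\xi_a|\mathcal H_a|\Big|\Big\|_{L^p}\le2\sqrt{\frac\pi2}\cdot\frac18<\frac1e.$$

Apply Markov's inequality and include the atypical sets $S$. Outside an event $\mathfrak B$ of probability at most $2N^{-20}$,

$$\|\mathcal H_\Omega\|_1-\|\mathcal H_{S\setminus\Omega}\|_1\le\Psi(\mathcal H)\qquad\text{for all }\mathcal H. \tag{18}$$

*Step 4: averaging over $S$.* Except with probability $4N^{-20}/\epsilon$, the set $\Omega$ satisfies $\Pr(\mathfrak B\mid\Omega)\le\epsilon/2$. Fix such an $\Omega$. For $a\notin\Omega$,

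$$\Pr(a\in S\mid\Omega,\mathfrak B^c)\le\frac{\rho/(1-\rho)}{1-\epsilon/2}\le\frac{1-\epsilon}{1-\epsilon/2}\le1-\frac\epsilon2.$$

Average (18) over $S$ under this conditional law. For every $\mathcal H$ we get $\|\mathcal H_\Omega\|_1-(1-\epsilon/2)\|\mathcal H_{\Omega^c}\|_1\le\Psi(\mathcal H)$. This rearranges to

$$\Big(1-\frac\epsilon4\Big)\big(\|\mathcal H_{\Omega^c}\|_1-\|\mathcal H_\Omega\|_1\big)\ge\frac\epsilon8\|\mathcal H\|_1-\frac K2\|\mathcal H-\mathsf P\mathcal H\|_*,$$

which implies (8). By (17), the failure probability is at most $8N^{-19.5}$.

Finally, (8) passes from $\Omega$ to its subsets. A Bernoulli set has at least $\lfloor\rho N\rfloor$ elements with probability at least $1/2$, and it is uniform given its size. So in the fixed-size model the failure probability is at most $16N^{-19.5}\le N^{-10}$. ∎

### D. Proofs of Theorem 1 and Lemma 2

*Proof of Theorem 1.* Work on the event (8). Any feasible pair has the form $(\mathcal Z_0+\Delta,\mathcal E_0-\mathcal H)$ with $\mathcal H=\mathcal A*\Delta$.

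The tensor $\mathcal Q+\mathsf N(\mathcal W)$ has spectral norm at most one whenever $\|\mathcal W\|\le1$. Duality and (5) give

$$\|\mathcal Z_0+\Delta\|_*-\|\mathcal Z_0\|_*\ge\langle\mathcal Q,\Delta\rangle+\|\mathsf N(\Delta)\|_*\ge\tfrac12\|\mathsf N(\Delta)\|_*-\zeta\|\mathcal H\|_1. \tag{19}$$

In each Fourier slice, $\mathcal A*\mathcal Q$ has the column space of $\mathcal L_0$, and $\mathcal Q$ has its row space. Hence

$$\mathcal H-\mathsf P\mathcal H=(\mathcal I-\Pi_1)*\mathcal A*\Delta*(\mathcal I-\Pi_2)=(\mathcal I-\Pi_1)*\mathcal A*\mathsf N(\Delta)*(\mathcal I-\Pi_2).$$

Its nuclear norm is at most $\|\mathsf N(\Delta)\|_*$, and it vanishes if $\Pi_1=\Pi_{\mathcal A}$. Moreover,

$$\|\mathcal E_0-\mathcal H\|_1-\|\mathcal E_0\|_1\ge\|\mathcal H_{\Omega^c}\|_1-\|\mathcal H_\Omega\|_1.$$

Combine these facts with (7), (8) and (19). The objective exceeds its value at $(\mathcal Z_0,\mathcal E_0)$ by at least $(\lambda\epsilon/8-\zeta)\|\mathcal H\|_1$. So this pair is optimal, and every minimizer has $\mathcal A*\Delta=0$.

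In that case $\mathcal Z_0^**\Delta=0$. Each Fourier slice of $\mathcal Z=\mathcal Z_0+\Delta$ then satisfies $\bar Z^*\bar Z=\bar Z_0^*\bar Z_0+\bar\Delta^*\bar\Delta$. No singular value decreases, and some singular value increases unless $\Delta=0$. The minimizer is therefore unique. ∎

*Proof of Lemma 2.* The entry of the map $\mathcal H\mapsto\Pi*\mathcal H*\Pi'$ in position $((i,j,k),(i',j',k'))$ is

$$\frac1{n_3}\sum_te^{2\pi\sqrt{-1}\,t(k-k')/n_3}\,\bar\Pi^{(t)}_{ii'}\,\bar\Pi'^{(t)}_{j'j}. \tag{20}$$

Diagonal entries of orthogonal projectors are nonnegative. For $a=(i,j,k)$ and the minimal choice, (4) and (20) give

$$\mathsf P_{aa}\le\Pi_1(i,i,1)+n_3\,\Pi_{\mathcal A}(i,i,1)\,\Pi_2(j,j,1)\le\frac{\mu^{\mathcal A}r}{n_1n_3}+\frac{\mu^{\mathcal A}r}{n_2}.$$

Here we used $\Pi_1(i,i,1)\le\|\mathcal U_0^**\mathfrak e_i\|_F^2$ and its analogues for $\Pi_2$ and $\Pi_{\mathcal A}$. Also $\kappa\le\eta$, because $\mathsf P\succeq0$.

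For any two tensors, the Cauchy–Schwarz inequality and Parseval's identity bound (20) by the product of the norms of the two tubes. The tubes of a projector tensor have norm at most one. Split each projector into its entries $(i,i,1)$ and the rest. The two diagonal parts together give a diagonal map, so the off-diagonal entries (20) have modulus at most $\operatorname{off}(\Pi)+\operatorname{off}(\Pi')$. Apply this to both terms of $\mathsf P\mathcal H=\Pi_1*\mathcal H*(\mathcal I-\Pi_2)+\Pi_{\mathcal A}*\mathcal H*\Pi_2$. ∎

### E. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $n_3=1$ and $n_1=n_2=k^3$. Let $L_0$ equal one on a $k\times k$ block and zero elsewhere. Then $r=1$ and $\mu^{\mathcal A}=k^2$, so the rank condition holds for large $k$. But $\lambda\|L_0\|_1=\sqrt k<k=\|L_0\|_*$. By the triangle inequality, $(0,X)$ has a smaller objective than $(L_0,E_0)$. ∎

*Proof of Proposition 2.* Let $k\to\infty$ through odd integers. Take $n_3=1$ and $n_1=n_2=kr$, where $r$ is the least integer with $\ell\ge4\epsilon^2k$. The columns of $A$ are the normalized indicators of $r$ disjoint blocks of $k$ rows. Let $L_0=AZ_0$, where $Z_0$ consists of $r$ rows of the orthogonal discrete cosine matrix.

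Then $\eta=\kappa=1/k$, $\kappa\ell\to4\epsilon^2$ and $\zeta\le\sqrt{2/(kn)}$. For large $k$, the first condition in (6) holds and (7) is nonempty.

Let $u$ be the probability that a given block of a given column has a corrupted majority. At rate $1/2$ this probability would be $1/2$. The likelihood ratio of rate $1/2$ to rate $\rho$ has second moment $(1-\epsilon^2)^{-k}$. The Cauchy–Schwarz inequality gives

$$u\ge\tfrac14(1-\epsilon^2)^k\ge\tfrac14e^{-2\epsilon^2k}\ge\tfrac14N^{-1/2}.$$

There are $N/k$ independent blocks, so with probability tending to one some block has a corrupted majority.

Let $H$ be plus or minus the indicator of that block, with the sign chosen so that $\Delta=A^TH$ satisfies $\langle Q,\Delta\rangle\le0$. Let $E_0$ agree with $H$ on the corrupted entries of the block. The nuclear norm is differentiable at $Z_0$, which has full row rank. Along the feasible path $(Z_0+t\Delta,E_0-tH)$, the right derivative of the objective at zero is at most $\langle Q,\Delta\rangle-\lambda<0$. ∎

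### F. Proof of Theorem 3

By transposition we may assume $n_1=n$. Put $r'=\max(r,\lfloor n/2\rfloor)\ge n/3$. Let $\mathcal U'$ consist of $r'$ lateral slices of a Haar orthogonal tensor. Let $\mathcal O$ be the polar factor of an independent standard Gaussian tensor $\mathcal G\in\mathbb R^{r'\times r\times n_3}$. We realize $\mathcal U$ as $\mathcal U'*\mathcal O$, which has the correct law.

Let $\mathsf P$ be the projector (4) for the minimal choice. Let $\mathsf P'$ be the one with $\Pi_1$ enlarged to $\mathcal U'*\mathcal U'^*$. Note that $\mathsf P'$ does not depend on $\mathcal G$.

*Step 1: leverages.* Consider independent Haar projector tensors $\Pi,\Pi'$ with slice ranks $r_1,r_2$. Their Fourier slices are independent apart from conjugate pairs. By Lemma 1(d), each slice entry is sub-Gaussian about its mean with variance proxy $C/m$. The same holds for a product of two entries, since both are bounded by one.

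Apply this to (20) and take a union bound. With probability at least $1-N^{-20}$, the matrix of $\mathcal H\mapsto(\mathcal I-\Pi)*\mathcal H*(\mathcal I-\Pi')$ is entrywise within $C\sqrt{\ell/(mn_3)}$ of $(1-r_1/n_1)(1-r_2/n_2)\mathsf I$.

Use this for $(r_1,r_2)=(r,r)$, $(r',r)$ and $(0,r)$. For large $C'$, both $\mathsf P$ and $\mathsf P'$ have

$$\theta\ge\theta_0:=\tfrac12\min(1-\alpha,\tfrac12)^2,$$

and $\kappa\ell$ is below any prescribed constant. Moreover $\mathsf P$ has $\eta\le3\alpha$, and $\Pi_2(j,j,1)\le2\alpha$ for all $j$.

*Step 2: flatness.* Condition on $\mathcal U'$ and $\mathcal V$ satisfying the bounds for $\mathsf P'$ and $\Pi_2$. By rotational invariance, $\mathbb E[\bar G^{(t)}\mid\mathcal O]=\beta_t\bar O^{(t)}$, where $\beta_t=\mathbb E\|\bar G^{(t)}\|_*/r$. A uniformly chosen singular value of $\bar G^{(t)}$ has second moment $r'n_3$ and fourth moment at most $3(r'n_3)^2$. Hölder's inequality gives

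$$\beta_t\ge\sqrt{r'n_3/3}\ge\beta:=\tfrac13\sqrt{nn_3}.$$

Multiply the $t$th Fourier slice of $\mathcal G$ by $\beta/\beta_t$ to obtain a real tensor $\tilde{\mathcal G}$, and put $z=\mathcal U'*\tilde{\mathcal G}*\mathcal V^*$. This Gaussian tensor has covariance at most $\mathsf I$, and $z=z*\Pi_2$. Its entry variances are therefore at most $\max_j\Pi_2(j,j,1)\le2\alpha$. Also $\mathbb E[z\mid\mathcal O]=\beta\mathcal Q$.

Apply Lemma 4 to $\mathsf P'$ with $\omega=1/(36C_2)$ and $h=\min(1,\delta)$. For large $C'$, this is allowed whenever

$$2\alpha\log\frac e{\omega\theta_0\min(1,\delta)}\le c_1\delta^2. \tag{21}$$

Take conditional expectations given $\mathcal O$, and use the inequalities of Jensen and Markov. With probability at least $1-2N^{-20}$ we get

$$\beta\mathcal Q=\hat F+(\mathsf I-\mathsf P')\hat R,\qquad\|\hat F\|_\infty\le3C_2\delta,\qquad\|\hat R\|\le\beta/2.$$

The last bound uses $n\ge C'\ell^2$. The tensor $(\mathsf I-\mathsf P')\hat R$ is fixed by $\mathsf N$ and has spectral norm at most $\|\hat R\|$. Thus $\hat F/\beta$ is feasible in (5), and $\zeta\le9C_2\delta/\sqrt{nn_3}$.

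*Step 3: the constants.* Put $\lambda_1=80C_2\delta/\epsilon$, so that the lower bound in (7) holds. For large $C'$ we have $K\le2C_0\sqrt{\rho nn_3}/\theta_0$. Theorem 1 then applies to $\mathsf P$ provided that

$$3\alpha\rho\log(1/\rho)\le c_0\epsilon^2\theta_0^2,\qquad320\,C_0C_2\,\delta\sqrt\rho\le\epsilon\theta_0. \tag{22}$$

Given $\alpha<1$, choose $\delta$ large enough for (21), and then $\rho$ small enough for (22).

Given $\rho<1/2$, restrict to $\alpha\le1/2$, so that $\theta_0=1/8$. Choose $\delta$ small enough for the second inequality in (22). Then choose $\alpha$ small enough for the first and for (21).

In both cases $C'$ is chosen last. The total failure probability is at most $N^{-10}+5N^{-20}\le2N^{-10}$. ∎
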